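# A Short Proof of the Necessary Conditions for a Time-Optimal Bi-level Sweeping Control Problem, and Their Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khalil and Lobo Pereira (2020) stated necessary conditions in Gamkrelidze's form for a time-optimal bi-level problem whose low level dynamics involve a truncated normal cone. We prove their theorem, with its hypotheses and conclusions unchanged, by writing down a multiplier. This multiplier is degenerate, and an example shows that this cannot be avoided: there is an optimal process for which every multiplier allowed by the theorem is degenerate. We then prove modified conditions in normal form, in which the low level state constraint multiplier need not be monotone. For this last result we also assume that the high level control set is a convex neighborhood of the origin and that the drift is Lipschitz uniformly in the control.

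*Keywords:* Optimal control, Sweeping process, Bi-level optimization, Gamkrelidze's maximum principle, Degeneracy.

## 1. INTRODUCTION

This article deals with the main result, Theorem 2.2, of Khalil and Lobo Pereira (2020), referred to below as [KL]. We begin with its setting.

Let $Q\subset\mathbb R^n$ be the closed ball with center $q_0$ and radius $R$, and let $Q_1$ be the closed ball with center $0$ and radius $r_1<R$. We are given a point $y_0$ with $y_0+Q_1\subset Q$, a closed exit set $E\subset\partial Q$, and a truncation level $M>0$. Put

$$\bar E=\partial[(E+Q_1)\cap Q],\qquad \rho=R-r_1,\qquad \kappa=M/r_1,$$

$$h_H(y)=\tfrac12(|y-q_0|^2-\rho^2),\qquad h_L(x,y)=\tfrac12(|x-y|^2-r_1^2).$$

An *admissible process* consists of a time $T>0$, absolutely continuous arcs $y,x$, and measurable controls $v,u,\xi$ on $[0,T]$ such that

$$\dot y=v,\qquad \dot x=f(x,u)-\xi\,(x-y)\quad\text{a.e.},\tag{1}$$

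$$v\in V,\quad u\in U,\quad 0\le\xi\le\kappa,\quad \xi=0\ \text{ where } h_L(x,y)<0,$$

$$h_H(y)\le0,\quad h_L(x,y)\le0\ \text{ on }[0,T],\qquad y(0)=y_0,\quad y(T)\in\bar E.$$

Thus $\xi(x-y)$ ranges over the normal vectors to $y+Q_1$ at $x$ of length at most $M$.

For fixed $(T,y)$, the low level problem $P_L(T,y)$ is to minimize the effort $\int_0^T|u|^2dt$ over $(x,u,\xi)$. The bi-level problem $(P_B)$ is to minimize $T$ over the admissible processes that solve their own low level problem.

The proof outlined in [KL] is developed, for a variant of the problem, in Lobo Pereira and Khalil (2022). We know of no other. It smooths the normal cone, estimates the subgradients of the low level value function, applies Ekeland's principle and an exact penalization, and passes to the limit in a state constrained maximum principle.

The proof in Section 3 needs none of these steps. It uses the fact that the target $\bar E$ meets the ball $\{h_H\le0\}$ only on its boundary. The underlying mechanisms are known for ordinary state constrained problems. Gamkrelidze's conditions are invariant under shifts of the state constraint multiplier (Arutyunov et al., 2011), and the maximum principle may degenerate at an active endpoint (Arutyunov and Aseev, 1997). Our observation is that the theorem of [KL] is always subject to both.

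This proof also shows that the theorem does not distinguish optimal processes from other admissible ones. One may therefore ask whether the same conditions hold with a non-degenerate multiplier. Proposition 2.3 shows that they do not, and Theorem 2.4 gives modified conditions in normal form under an additional assumption.

Theorem 2.4 is related to the maximum principles for the untruncated cone of Arroud and Colombo (2018), de Pinho et al. (2019) and Bettiol et al. (2026), where the measure multiplier is signed. See also Cao et al. (2026) for non-degenerate free-time conditions. Reduction of a sweeping problem to a state constrained one appears in Hermosilla and Palladino (2022). Our reduction freezes the contact set, much as active sets are frozen in programs with complementarity constraints (Scheel and Scholtes, 2000). The time change and the use of Ekeland's principle are classical, and both occur in [KL].

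Section 2 contains the statements. Section 3 proves the main theorem. Section 4, on which Section 3 does not depend, proves the two complementary results, and Section 5 concludes.

**Notation.** $B$ is the closed unit ball. $N$ and $\partial$ denote the limiting normal cone and subdifferential, and $\partial^C_xf$ is Clarke's generalized Jacobian. We write $w=x-y$ and $\eta=y-q_0$. A star marks the reference process, $f^*=f(x^*,u^*)$, and $I=[0,T^*]$.

## 2. MAIN THEOREM

The assumptions are those of [KL].

- **H1** $f$ is continuous and bounded on $\mathbb R^n\times U$, and $f(\cdot,u)$ is Lipschitz for each $u\in U$.
- **H2** Each set $f(x,U)$ is closed and convex.
- **H3** $U\subset\mathbb R^m$ and $V\subset\mathbb R^n$ are compact, and $U$ is convex.
- **H4** For some $\delta>0$, $\delta B\subset f(x,U)$ for all $x$.
- **H5** At contact points, each unit normal $\zeta$ to $y+Q_1$ at $x$ satisfies
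$$\min_{u\in U,\,v\in V}\langle\zeta,f(x,u)-v\rangle<M<\max_{u\in U,\,v\in V}\langle\zeta,f(x,u)-v\rangle .$$

**Definition 2.1** (Partial calmness; cf. Ye, 1997). $(P_B)$ is partially calm with modulus $\nu\ge0$ at a solution of duration $T^*$ if every admissible process satisfies
$$T-T^*+\nu\Big(\int_0^T|u|^2dt-\inf P_L(T,y)\Big)\ge0 .$$

As in [KL], the value function is parametrized on $I$. For $(\omega,v)\in L^2(I;\mathbb R^+)\times L^2(I;\mathbb R^n)$, multiply the right-hand sides of (1) by $\omega$, and let $\varphi(\omega,v)$ be the infimum of $\int_I\omega|u|^2dt$ over the low level processes. The reference point is $(1,v^*)$, written $(T^*,v^*)$ in [KL]. Let $\mathcal V=\{v\in L^2:v(t)\in V\text{ a.e.}\}$, and set

$$p_H=q_H-\nu_H\eta+\nu_Lw,\qquad p_L=q_L-\nu_Lw,\tag{2}$$

$$H_H=\langle p_H,v\rangle+\langle p_L,f(x,u)\rangle+\sigma(y,x,q_L,\nu_L)-r|u|^2 .$$

Here $\sigma=\kappa\max\{0,-\langle p_L,w\rangle\}$ if $|w|=r_1$, and $\sigma=0$ if $|w|<r_1$.

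**Theorem 2.2** ([KL]). *Let H1–H5 hold, and let $(T^*,y^*,x^*,v^*,u^*,\xi^*)$ solve $(P_B)$, which is partially calm there with modulus $\nu$. Then there exist*

- *absolutely continuous $q_H,q_L:I\to\mathbb R^n$,*
- *non-increasing $\nu_H,\nu_L\in NBV(I;\mathbb R^+)$, constant on $\{h_H(y^*)<0\}$ and on $\{h_L(x^*,y^*)<0\}$, respectively,*
- *numbers $\lambda\ge0$ and $r=\lambda\nu$,*

*such that the following hold along the reference process.*

1. *Nontriviality:* $|(q_H,q_L,\nu_H,\nu_L)|+\lambda+r\ne0$.

2. *Adjoint equations: a.e. on $I$,*
$$-\dot q_H\in-(\nu_H+\nu_L)v^*+\nu_Lf^*+\partial_y\sigma,$$
$$-\dot q_L\in\partial_x\langle q_L-\nu_L(x-y^*),f(x,u^*)\rangle\big|_{x=x^*}+\nu_Lv^*+\partial_x\sigma .$$

3. *Boundary conditions:* $p_L(0)=p_L(T^*)=0$ *and* $-p_H(T^*)\in N_{\bar E}(y^*(T^*))$.

4. *Time transversality:* $H_H=\lambda$ *on $I$.*

5. *Low level maximum condition: $u^*$ maximizes $\langle p_L,f(x^*,u)\rangle-r|u|^2$ over $U$, a.e.*

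6. *High level maximum condition:* $(0,\,q_H-\nu_H\eta^*)\in-r\,\partial\varphi(1,v^*)+\{0\}\times N_{\mathcal V}(v^*)$.

*The conclusion also holds with the normalization $\nu_H(T^*)=\nu_L(T^*)=0$, if condition 4 is required on $[0,T^*)$.*

The last sentence is not in [KL]. It shows that the usual normalization does not remove the degeneracy.

Two points of interpretation should be fixed. First, $0\cdot\partial\varphi$ means $\{0\}$. This is automatic if $\partial\varphi(1,v^*)\neq\emptyset$, and otherwise condition 6 could not hold without this convention. Second, $\sigma$ may be discontinuous at $|w|=r_1$, and [KL] does not specify its subgradients there. Our arguments only use that $0$ is a subgradient of the zero function.

Call a multiplier *degenerate* if $\lambda=r=0$ and $p_H=p_L=0$ a.e.

**Proposition 2.3.** *There are data satisfying H1–H5, and H6 below, with a solution that is partially calm with every modulus $\nu\geq0$, for which every multiplier as in Theorem 2.2 is degenerate. This remains true if $p_H$ replaces $q_H-\nu_H\eta^*$ in condition 6.*

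The second sentence covers the more natural form of condition 6, since $p_H$ is the coefficient of $v$ in $H_H$.

To obtain informative conditions, let $S=\bar E\cap\{h_H\le0\}$ and add the following assumption.

- **H6** $V$ is convex, $0\in\operatorname{int}V$, and the Lipschitz constant in H1 does not depend on $u$.

**Theorem 2.4.** *Let H1–H4 and H6 hold, and let $(P_B)$ be partially calm, with some modulus, at a solution. Then it is partially calm there with modulus $0$. Moreover, for $\lambda=1$ and $r=0$, there exist Lipschitz $q_H,q_L$, a non-increasing $\nu_H\ge0$, and a bounded measurable $\nu_L\ge0$ with the following properties.*

*(a) Each of $\nu_H,\nu_L$ is constant on every interval on which its constraint is inactive.*

*(b) With $s=\xi^*(q_L-2\nu_Lw^*)$ and measurable $A,\tilde A\in\partial^C_xf(x^*,u^*)$, a.e.,*
$$-\dot q_H=-(\nu_H+\nu_L)v^*+\nu_Lf^*+s,$$
$$-\dot q_L=A^\top q_L-\nu_L(\tilde A^\top w^*+f^*)+\nu_Lv^*-s .$$

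*(c) Condition 3 holds with $S$ in place of $\bar E$.*

*(d) Conditions 4 and 5 hold a.e. In addition, a.e., $v^*$ maximizes $\langle p_H,v\rangle$ over $V$, and $-\xi^*\langle p_L,w^*\rangle=\sigma$.*

The vectors $s$ and $-s$ are the gradients in $y$ and $x$ of $-\xi^*\langle q_L-\nu_L(x-y),x-y\rangle$, the term that attains $\sigma$. If $f$ is $C^1$ in $x$, then $A=\tilde A$, and (b) is condition 2 with these gradients.

## 3. PROOF OF THEOREM 2.2

Every point of $\bar E$ belongs to the closed set $E+Q_1$. It is therefore within $r_1$ of $\partial Q$, and hence at distance at least $\rho$ from $q_0$. On the other hand, $y^*(T^*)\in\bar E$, and the state constraint gives $|y^*(T^*)-q_0|\le\rho$. So $y^*(T^*)$ is a point of $\bar E$ nearest to $q_0$, which yields

$$h_H(y^*(T^*))=0,\qquad q_0-y^*(T^*)\in N_{\bar E}(y^*(T^*)).\tag{3}$$

Fix $\theta\in\{0,1\}$, and define

$$q_H=y^*-q_0,\qquad \nu_H=1\text{ on }[0,T^*),\qquad\nu_H(T^*)=\theta,$$
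$$q_L=0,\qquad\nu_L=0,\qquad\lambda=r=0 .$$

The functions $\nu_H,\nu_L$ are nonnegative and non-increasing. By (3), the only possible jump of $\nu_H$ occurs where its constraint is active. Clearly $r=\lambda\nu$. Moreover, $p_L\equiv0$, $\sigma(\cdot,\cdot,0,0)\equiv0$, and $p_H=0$ on $[0,T^*)$. We check the six conditions.

1. We have $\nu_H(0)=1$ and $|q_H(T^*)|=\rho>0$.
2. The first inclusion holds because $-\dot q_H=-v^*=-\nu_Hv^*$ a.e. In the second, all terms vanish.
3. We have $p_L\equiv0$, and $-p_H(T^*)=(1-\theta)(q_0-y^*(T^*))\in N_{\bar E}(y^*(T^*))$ by (3).
4. $H_H=0=\lambda$ on $[0,T^*)$, and also at $T^*$ if $\theta=1$.
5. The function to be maximized is identically zero.
6. The left-hand side is $(0,0)$, and $0\in N_{\mathcal V}(v^*)$.

The choice $\theta=1$ proves the theorem of [KL], and $\theta=0$ proves the normalized version. ∎

*Remark.* Only admissibility was used. The multiplier with $\theta=1$ also satisfies the conditions of Theorem 1 of Lobo Pereira and Khalil (2022). Their nontriviality condition holds because $\|q_H\|_\infty=\rho$, and their other modifications are immaterial when $p_H=p_L=0$ and $r=0$.

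## 4. PROOFS OF THE COMPLEMENTARY RESULTS

Subsection 4.1 proves Proposition 2.3. Subsections 4.2–4.5 prove Theorem 2.4.

### 4.1 An Example with Only Degenerate Multipliers

Take $n=m=1$, $q_0=y_0=0$, $r_1=M=1$, any $R>4$, and
$$E=\{R\},\qquad f(x,u)=u,\qquad U=[-1,1],\qquad V=[-3,3].$$
Then H1–H6 hold, with H5 reading $-4<1<4$. The terminal condition is $y(T)=R-1$.

*The solution.* Where $|w|<1$, we have $\dot x+\dot y\le u+3$. Almost everywhere on $\{|w|=1\}$ we have $\dot x=\dot y$, so $\dot x+\dot y\le2(u+1)\le u+3$. Since $x(0)+y(0)\le1$ and $x(T)+y(T)\ge2R-3$, every admissible process satisfies
$$T\ge T^*:=(R-2)/2>1,$$
with equality only if $u=1$ a.e. Equality is attained by $u^*=1$ and
$$(y^*,x^*,\xi^*)=(3t,\,1+t,\,0)\ \text{ on }[0,1),\qquad (y^*,x^*,\xi^*)=(2t+1,\,2t,\,1)\ \text{ on }[1,T^*].$$
All admissible processes of duration $T^*$ have the same effort, so this one solves $(P_B)$. Since $T\ge T^*$ always holds, the problem is partially calm with every modulus.

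*The multipliers.* Consider any multiplier as in Theorem 2.2. The function $\nu_H$ is constant on $[0,T^*)$. On $(0,1)$, $\nu_L$ is constant and $|w^*|<1$, so condition 2 reads
$$\dot q_H=\nu_H\dot y^*-\nu_L\dot w^*,\qquad \dot q_L=\nu_L\dot w^*.$$
By (2), $p_H$ and $p_L$ are then constants on $(0,1)$, say $a$ and $b$.

Condition 5 gives $p_L\ge2r\ge0$ a.e. On $(1,T^*)$ we have $w^*=-1$, and hence $\sigma=p_L$. Condition 4 becomes
$$3a+b=\lambda+r,\qquad 2(p_H+p_L)=\lambda+r\quad\text{a.e. on }(1,T^*).\tag{4}$$
The sum $p_H+p_L=q_H+q_L-\nu_Hy^*$ is continuous at $t=1$. Thus $3a+b=2(a+b)$, that is, $a=b$. Since $\nu_L$ is non-increasing, (2) gives
$$p_H(1+)=a+\nu_L(1-)-\nu_L(1+)\ \ge\ a=b\ \ge\ 2r\ \ge\ 0.\tag{5}$$

Next we show that every $(\zeta_\omega,\zeta_v)\in\partial\varphi(1,v^*)$ satisfies
$$\zeta_\omega\le\zeta_vv^*\quad\text{a.e.}\tag{6}$$
Let $\gamma\ge0$ be bounded and measurable, and let $\varepsilon>0$. Multiply $\omega$ by $1+\varepsilon\gamma$, and divide $v,u,\xi$ by the same factor. The arcs $x,y$ are unchanged, the controls remain admissible, and the effort does not increase. Letting $\varepsilon\downarrow0$, we see that every Fréchet subgradient of $\varphi$, at any point $(\omega,v)$, satisfies
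$$\int_I\gamma(\zeta_\omega\omega-\zeta_vv)\,dt\le0.$$
This inequality is preserved when the points converge strongly and the subgradients converge weakly in $L^2$. Hence (6) holds.

On $(1,T^*)$, the value $v^*=2$ is interior to $V$, so all elements of $N_{\mathcal V}(v^*)$ vanish there. If $r>0$, condition 6 forces $\zeta_\omega=0$, and (6) gives $\zeta_v\ge0$. Whether or not $r>0$, we obtain, a.e. on $(1,T^*)$,
$$p_H+\nu_L=-r\zeta_v\le0,\qquad\text{or, for the modified condition,}\qquad p_H=-r\zeta_v\le0.\tag{7}$$

In both cases $p_H(1+)\le0$. Then (5) gives $p_H(1+)=a=b=r=0$, and (4) gives $\lambda=0$.

In the first case of (7), it follows that $\nu_L(1+)=0$, so $\nu_L=0$ on $(1,T^*)$. In both cases, therefore, $p_H=0$ a.e. on $(1,T^*)$, and then $p_L=0$ a.e. there by (4). The multiplier is degenerate. ∎

In this example, Theorem 2.4 forces $a=b=1/4$ and $p_H=0$ a.e. on $(1,T^*)$. So $\nu_L$ must jump *upward* by $1/4$ at $t=1$.

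### 4.2 Freezing the Contact Set

We now assume the hypotheses of Theorem 2.4. After decreasing $\delta$, we have $\delta B\subset V$.

Fix any admissible $(T,y)$, and insert a minimizing sequence of $P_L(T,y)$ into Definition 2.1. This gives
$$T\ge T^*\quad\text{for every admissible process},\tag{8}$$
which is partial calmness with modulus $0$.

Define the closed set $C$ and the control set $W(t)$ by
$$C=\{t\in I:h_L(x^*(t),y^*(t))=0\},\qquad W(t)=V\times U\times[0,\kappa\mathbf 1_C(t)].$$
Consider triples $\alpha=(x_0,\omega,c)$, where $x_0\in\mathbb R^n$, $\omega\in L^1(I;[\tfrac12,\infty))$, and $c=(v,u,\xi)$ is a measurable selection of $W$. Each triple determines a solution on $I$ of
$$\dot y=\omega v,\qquad\dot x=\omega\,(f(x,u)-\xi w),\qquad (y,x)(0)=(y_0,x_0).\tag{9}$$
Let $\mathcal A_k$ be the set of triples whose solution satisfies
$$y(T^*)\in S,\qquad h_H\le\tfrac1k\ \text{ on }I,\qquad h_L\le\tfrac1k\ \text{ on }I,\qquad -h_L\le\tfrac1k\ \text{ on }C.\tag{10}$$
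It contains the reference triple $\alpha^*=(x^*(0),1,c^*)$.

**Lemma 4.1.** *The numbers $m_k=\inf_{\mathcal A_k}\int_I\omega\,dt$ converge to $T^*$.*

*Proof.* We have $T^*/2\le m_k\le m_{k+1}\le T^*$. Choose elements of $\mathcal A_k$ such that $T_k=\int_I\omega_k\,dt$ tends to $T=\lim m_k$, and use $\int_0^t\omega_k$ as the new time.

This gives uniformly bounded, equi-Lipschitz solutions of (1) on $[0,T_k]$. By (10), $\xi_k$ vanishes wherever $h_L(x_k,y_k)<-1/k$. Along a subsequence, the arcs (extended by constants) converge uniformly to some $(y,x)$. Their derivatives and the $\xi_k$ converge weakly\*.

Since $V$ and $f(x,U)$ are closed and convex, the limit satisfies $\dot y\in V$ and $\dot x+\xi w\in f(x,U)$ a.e. on $[0,T]$. Also $0\le\xi\le\kappa$, and $\xi=0$ a.e. where $h_L(x,y)<0$. Finally, $h_H\le0$, $h_L\le0$ and $y(T)\in S$.

A measurable selection of $u$ now gives an admissible process, and (8) yields $T\ge T^*$. ∎

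### 4.3 Necessary Conditions for the Approximating Problems

Equip the triples with the complete metric
$$d(\alpha,\alpha')=|x_0-x_0'|+\|\omega-\omega'\|_{L^1}+\operatorname{meas}\{c\ne c'\}.$$
By Gronwall's lemma, the solution of (9) depends continuously on $\alpha$ in the uniform norm. Hence $\mathcal A_k$ is closed.

Choose positive $\varepsilon_k\to0$ with $\varepsilon_k^2\ge T^*-m_k$. Ekeland's principle (Vinter, 2010, Theorem 3.3.1) gives $\alpha_k\in\mathcal A_k$, with $d(\alpha_k,\alpha^*)\le\varepsilon_k$, that minimizes
$$\int_I\omega\,dt+\varepsilon_k\,d(\alpha,\alpha_k)\quad\text{over }\mathcal A_k .$$
Pass to a subsequence with $\sum\varepsilon_k<\infty$. Then $(y_k,x_k)\to(y^*,x^*)$ uniformly, and $\omega_k\to1$ in $L^1$ and a.e. Moreover, for a.e. $t$, $c_k(t)=c^*(t)$ for all large $k$.

These are ordinary state constrained problems. We use the following form of Theorem 9.3.1 of Vinter (2010). It is obtained by taking the maximum of the constraints and treating the running cost as a state.

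> Let $(\bar X,\bar a)$ minimize $g(X(0))+\int_I\ell(t,a)\,dt$ subject to $\dot X=F(X,a)$, $a(t)\in\Omega(t)$, $(X(0),X(T^*))\in\Gamma$, and finitely many constraints $g_i(X(t))\le0$ for $t\in I_i$. Assume that $\Gamma$ and the $I_i$ are closed, $g$ is Lipschitz, the $g_i$ are $C^1$, and $\ell$ and the graph of $\Omega$ are Lebesgue–Borel measurable. Assume that $F$ is continuous and is Lipschitz in $X$ with a Borel rank $L(a)$, where $L(\bar a(\cdot))$ is integrable.
>
> Then there are $\lambda\ge0$, a function $p$ of bounded variation, and measures $\mu_i\ge0$ supported in $\{t\in I_i:g_i(\bar X(t))=0\}$, not all zero, such that
> $$dp\in-\partial^C_XF(\bar X,\bar a)^\top p\,dt+\sum_i\nabla g_i(\bar X)\,d\mu_i,$$
> $$(p(0),-p(T^*))\in\lambda\,\partial g(\bar X(0))\times\{0\}+N_\Gamma(\bar X(0),\bar X(T^*)),$$
> and $\bar a(t)$ maximizes $\langle p,F(\bar X,a)\rangle-\lambda\ell(t,a)$ over $\Omega(t)$ a.e. Here $p(t)-p(0)=dp([0,t))$ for $t<T^*$, and $p(T^*)-p(0)=dp(I)$.

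Apply this to $\alpha_k$, suppressing the index $k$ on the multipliers. Let $\mu_H,\mu_+,\mu_-$ correspond to the three inequalities in (10), and put $\mu_L=\mu_+-\mu_-$. The supports of $\mu_+$ and $\mu_-$ are disjoint. For a measurable $A_k\in\partial_x^Cf(x_k,u_k)$, we obtain

$$\begin{aligned}dp_H&=-\omega_k\xi_kp_L\,dt+\eta_k\,d\mu_H-w_k\,d\mu_L,\\ dp_L&=-\omega_k(A_k^\top p_L-\xi_kp_L)\,dt+w_k\,d\mu_L,\end{aligned}\tag{11}$$

$$|p_L(0)|\le\lambda\varepsilon_k,\qquad p_L(T^*)=0,\qquad-p_H(T^*)\in N_S(y_k(T^*)).\tag{12}$$

Put $G_k(t,c)=\langle p_H,v\rangle+\langle p_L,f(x_k,u)-\xi w_k\rangle$. For a.e. $t$, the pair $(\omega_k,c_k)$ maximizes
$$\omega\,(G_k(t,c)-\lambda)-\lambda\varepsilon_k\big(|\omega-\omega_k|+\mathbf 1_{c\ne c_k}\big)$$
over $[\frac12,\infty)\times W(t)$. Letting $\omega\to\infty$ gives
$$G_k(t,c)\le\lambda(1+\varepsilon_k)\quad\text{for all }c\in W(t).\tag{13}$$
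Decreasing $\omega$ with $c=c_k$ gives
$$G_k(t,c_k(t))\ge\lambda(1-\varepsilon_k)\quad\text{if }\omega_k(t)>\tfrac12.\tag{14}$$

### 4.4 Uniform Bounds and Normality

Below, $k$ is large and $K$ denotes constants independent of $k$.

Take $\xi=0$ in (13). Since $\delta B\subset V$ and $\delta B\subset f(x_k,U)$, we get
$$\delta(|p_H|+|p_L|)\le\lambda(1+\varepsilon_k)$$
a.e., and then on all of $(0,T^*)$ by left continuity.

At the endpoints, $p_L$ is bounded by (12). The sum $p_H+p_L$ has no jump there, because $h_H(y_k)\le0<1/k$ at both endpoints. Consequently,
$$\sup_I\,(|p_H|+|p_L|)\le K\lambda.\tag{15}$$

Let $\psi(z)=z/\max\{|z|^2,\beta^2\}$, where $\beta=\frac12\min\{r_1,\rho\}$. This map is bounded and Lipschitz, so $\psi(w_k(\cdot))$ is continuous with variation at most $K$. Also $\langle\psi(w_k),w_k\rangle=1$ on the support of $\mu_L$. By (11), for $t<T^*$,
$$\mu_L([t,T^*])=\int_{[t,T^*]}\langle\psi(w_k),dp_L\rangle+\int_t^{T^*}\omega_k\langle\psi(w_k),A_k^\top p_L-\xi_kp_L\rangle\,d\tau .$$
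Integrate the first term by parts and use (15). The same argument applies to the equation
$$d(p_H+p_L)=-\omega_kA_k^\top p_L\,dt+\eta_k\,d\mu_H,$$
with $\psi(\eta_k)$ in place of $\psi(w_k)$. Together these give
$$|\mu_L([t,T^*])|+\mu_H(I)\le K\lambda\qquad(0\le t<T^*).\tag{16}$$

If $\lambda=0$, then (15) and (16) make $p_H$, $p_L$, $\mu_H$ and $\mu_L$ vanish. So do $\mu_+$ and $\mu_-$, since their supports are disjoint. This contradicts nontriviality, and we may take $\lambda=1$.

### 4.5 Passage to the Limit

Restore the index $k$. With $K$ as in (16), define
$$\nu_H^k(t)=\mu_H^k([t,T^*]),\qquad\nu_L^k(t)=K+\mu_L^k([t,T^*])\qquad(t<T^*),$$
and set $\nu_H^k(T^*)=0$, $\nu_L^k(T^*)=K$. Both functions take values in $[0,2K]$.

Define $q_H^k,q_L^k$ by (2), along $(y_k,x_k)$. The measure terms in (11) cancel. Thus these functions are absolutely continuous, and
$$\begin{aligned}\dot q_H^k&=-\omega_k\xi_kp_L^k+\nu_H^k\dot y_k-\nu_L^k\dot w_k,\\ \dot q_L^k&=-\omega_k(A_k^\top p_L^k-\xi_kp_L^k)+\nu_L^k\dot w_k .\end{aligned}\tag{17}$$
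They are uniformly bounded. They are also equicontinuous, since their derivatives are bounded by a fixed multiple of $\omega_k$, and $\omega_k\to1$ in $L^1$.

By the theorems of Arzelà–Ascoli, Helly and Banach–Alaoglu, there is a subsequence along which

- $(q_H^k,q_L^k)\to(q_H,q_L)$ uniformly, with a Lipschitz limit;
- $\nu_H^k\to\nu_H$ pointwise, with a non-increasing limit;
- $(\nu_L^k,A_k,\nu_L^kA_k)\to(\nu_L,A,Z)$ weakly\* in $L^\infty$;
- $\nu_L^k$ converges at $0$ and at $T^*$, and these limits define $\nu_L$ there.

*Proof of (a) and (c).* Consider a compact interval on which a constraint is inactive for the reference process. For large $k$, the corresponding measure vanishes on it. This proves (a), after modifying $\nu_L$ on a null subset of $(0,T^*)$. Property (c) follows from (12), because $N_S$ has a closed graph.

*Proof of (b).* For a.e. $t$, we have $u_k(t)=u^*(t)$ for large $k$. The generalized Jacobian is upper semicontinuous in $x$. Hence the distance from $(\nu_L^k,\nu_L^kA_k)(t)$ to the compact convex set
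$$\{(\tau,\tau D):0\le\tau\le2K,\ D\in\partial_x^Cf(x^*(t),u^*(t))\}$$
tends to zero. By Mazur's lemma, $(\nu_L,Z)$ lies in this set a.e. So $Z=\nu_L\tilde A$ for a measurable $\tilde A\in\partial^C_xf(x^*,u^*)$. In the same way, $A\in\partial^C_xf(x^*,u^*)$ a.e.

Substitute $p_L^k=q_L^k-\nu_L^kw_k$ in (17). The right-hand sides become affine in $(\nu_H^k,\nu_L^k,A_k,\nu_L^kA_k)$, with coefficients that converge in $L^1$. We may therefore pass to the limit in the integrated equations. Inserting $\dot w^*=f^*-\xi^*w^*-v^*$ gives (b).

*Proof of (d).* The functions $(p_H^k,p_L^k)$ converge weakly\* to $(p_H,p_L)$. Put
$$G(t,c)=\langle p_H,v\rangle+\langle p_L,f(x^*,u)-\xi w^*\rangle .$$
Apply (13) to the selections $(v,u,\tau\kappa\mathbf 1_C(t))$, with $(v,u,\tau)$ in a countable dense subset of $V\times U\times[0,1]$. In the limit, for a.e. $t$, we have $G(t,\cdot)\le1$ on $W(t)$.

By (13) and (14), $G_k(t,c^*(t))\to1$ boundedly a.e. Hence $G(t,c^*(t))=1$ a.e., and $c^*(t)$ maximizes $G(t,\cdot)$ over $W(t)$.

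Since $G$ is a sum of separate terms in $v$, $u$ and $\xi$, each term is maximized. The maximum of the $\xi$ term is $\sigma$. This gives the three maximum conditions and $H_H=1$ a.e., and completes the proof of Theorem 2.4. ∎

## 5. CONCLUSION

The theorem of [KL] follows from an explicit multiplier that exists for every admissible process. Under its hypotheses, the same conditions cannot be required to hold with a non-degenerate multiplier.

Under the additional assumption H6, the modified conditions of Theorem 2.4 hold in normal form. They drop the monotonicity of $\nu_L$, use the feasible part $S$ of the target, and use $p_H$ in the high level maximum condition. For nonsmooth $f$, they also allow two selections of the generalized Jacobian. They express time optimality only, with $r=0$. Non-degenerate conditions without H6, and conditions that also reflect the minimization of the effort, are not established here.

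## REFERENCES

Arroud, C.E. and Colombo, G. (2018). A maximum principle for the controlled sweeping process. *Set-Valued and Variational Analysis*, 26, 607–629.

Arutyunov, A.V. and Aseev, S.M. (1997). Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM Journal on Control and Optimization*, 35(3), 930–952.

Arutyunov, A.V., Karamzin, D.Y., and Lobo Pereira, F. (2011). The maximum principle for optimal control problems with state constraints by R.V. Gamkrelidze: revisited. *Journal of Optimization Theory and Applications*, 149(3), 474–493.

Bettiol, P., Bruneau, P., and Rouot, J. (2026). Necessary conditions for free end-time sweeping process problems. arXiv:2610.09750.

Cao, T.H., Mordukhovich, B.S., Nguyen, T., and Phung, T. (2026). Optimal control of prox-regular sweeping processes with variable time. arXiv:2610.13327.

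de Pinho, M.d.R., Ferreira, M.M.A., and Smirnov, G. (2019). Optimal control involving sweeping processes. *Set-Valued and Variational Analysis*, 27(2), 523–548.

Hermosilla, C. and Palladino, M. (2022). Optimal control of the sweeping process with a nonsmooth moving set. *SIAM Journal on Control and Optimization*, 60(5), 2811–2834.

Khalil, N.T. and Lobo Pereira, F. (2020). Necessary conditions of optimality for a time-optimal bi-level sweeping control problem. In *Preprints of the 21st IFAC World Congress*, Berlin.

Lobo Pereira, F. and Khalil, N.T. (2022). A maximum principle for a time-optimal bilevel sweeping control problem. *Journal of Optimization Theory and Applications*, 192(3). Theorem numbering as in arXiv:2109.08457.

Scheel, H. and Scholtes, S. (2000). Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1), 1–22.

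Vinter, R. (2010). *Optimal Control*. Birkhäuser.

Ye, J.J. (1997). Optimal strategies for bilevel dynamic problems. *SIAM Journal on Control and Optimization*, 35(2), 512–531.
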